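# Exact Power Thresholds for the Order Test in Latent Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan, Li, He, Li and Li (2017) count subgroups of transplant centers by testing whether one of $C$ fitted Gaussian components can be split in a fixed proportion. They stop at the first $C$ that is not rejected. This paper determines how far below the true order such a search can stop, for centers with $N$ binary outcomes and a common case mix. Unless the fitted model degenerates, the test is consistent whenever the true order is at most $3C$, and against every alternative when $N<8C$. Both bounds are sharp: for every $N\ge 8C$ there are mixtures of order $3C+1$ against which the limiting power exceeds the level by as little as one likes. With $n$ centers, the test detects a local departure at one of the rates $n^{-1/2}$, $n^{-3/8}$, $n^{-1/4}$ and $n^{-1/8}$, or not at all. The thresholds come from counting zeros of a solution of the heat equation.

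## 1. Introduction

Evaluations of kidney transplant centers ask whether the centers form one population or several. Pan et al. (2017) model the center effects in a logistic regression by a finite Gaussian mixture and test the orders $C=1,2,\ldots$ in turn. Each test splits one fitted component in a proportion $\tau$ taken from a small grid. Their analysis stops at two components, and the evaluation of centers rests on that choice.

Fixing $\tau$ gives a tractable null distribution, but it removes the usual reason for expecting power. If a new component may have arbitrarily small weight, an underfitted mixture can always be improved (Leroux, 1992). The restricted test has no such guarantee. One may therefore ask which true orders force it to reject.

The test descends from the EM-tests of Chen and Li (2009), Chen, Li and Fu (2012) and Kasahara and Shimotsu (2015), whose theory concerns the null distribution. Kasahara and Shimotsu (2019) derive limits under contiguous alternatives. Hao and Kasahara (2026) prove consistency of sequential likelihood ratio tests in panel mixtures, with weights that are bounded below but otherwise free. I know of no earlier result that identifies the true orders against which a fixed-proportion test is consistent.

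The answer comes from the gradient function of Lindsay (1983), which for Gaussian components solves the heat equation. If no split improves the fit, this function has a zero of order eight at every fitted component. The heat flow destroys zeros and never creates them (Sturm, 1836; Angenent, 1988), so the residuals must change sign at least $8C$ times. That requires $N\ge8C$ and at least $3C+1$ true components.

Several ingredients are known. The bound on sign changes of Gaussian combinations is due to Kalai, Moitra and Valiant (2010). Zeros of the gradient function are counted in arXiv:2612.34252 to study stationary points of EM over means and weights. Moment matching by Gauss–Hermite rules, and its limits, appear in Ho and Nguyen (2016), Wu and Yang (2020) and Zhang and Zhang (2026). Pairs of mixtures of prescribed sizes that share the maximal number of moments are constructed in Theorem 5 of arXiv:2612.49006. I need such a pair with an additional rank property and construct it directly.

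Section 2 describes the model and the test. Sections 3 and 4 treat fixed and local alternatives, and Section 5 concludes. All proofs are in the supplementary material.

## 2. Model and Assumptions

There are $n$ independent centers with $N$ patients each. Given its effect $\gamma_i$, center $i$ has independent binary outcomes with log odds $o_k+\gamma_i$, where the offsets $o_1,\ldots,o_N$ are known and common to all centers. The total $Y_i$ is sufficient, with conditional law
$$k(y\mid\gamma)=b_ye^{y\gamma}/B(\gamma),\qquad B(\gamma)=\sum_{y=0}^Nb_ye^{y\gamma},\qquad b_y>0 .$$
For a signed measure $\nu$, let $K\nu$ be the vector with entries $\int k(y\mid\gamma)\,\nu(d\gamma)$.

Write $\phi_{\mu,t}$ for the Gaussian law with mean $\mu$ and variance $t\ge0$. A mixture $\sum_c\pi_c\phi_{\mu_c,t_c}$ is identified with its parameter. The set $\Theta_C$ consists of the $C$-component mixtures with $\pi_c>0$, $t_c>0$ and $\mu_1<\cdots<\mu_C$. The totals have law $p_0=Kg_0$ for a finite mixture $g_0$. The true order $C_0$ is the least number of components in such a representation.

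Let $l_n(\nu)=\sum_i\log K\nu(Y_i)$. With pilot variances $v_c$, the penalized log likelihood is
$$l_{pen}=l_n-a_n\sum_c\{v_c/t_c+\log(t_c/v_c)-1\}\le l_n .$$
Fix a level $\alpha\in(0,1)$ and a finite set $\mathcal T\subset(0,1/2]$ that contains some $\tau\ne1/2$. Pan et al. use $\{0.1,0.3,0.5\}$. The test of order $C$ is as follows.

**Step 0.** Maximize $l_{pen}$ over $C$-component mixtures to obtain $\hat\theta_{red}$. Cut the real line at the midpoints of the fitted means into intervals $D_1,\ldots,D_C$. If $\hat\theta_{red}\notin\Theta_C$, the test may be defined arbitrarily.

**Step 1.** For each $c$ and each $\tau\in\mathcal T$, maximize $l_{pen}$ over $\mathcal N(c,\tau)$. This is the set of mixtures with one mean in each $D_{c'}$, $c'\ne c$, and two means in $D_c$ whose weights are in the ratio $\tau:(1-\tau)$.

**Step 2.** Run a fixed number of EM iterations with $\tau$ free, and call the result $\hat\theta_{full}(c,\tau)$.

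**Step 3.** Reject if $\widetilde T_C=\max_{c,\tau}2[l_n\{\hat\theta_{full}(c,\tau)\}-l_n(\hat\theta_{red})]$ exceeds $\hat q$.

The critical value $\hat q$ is that of Appendix A of Pan et al. At $\hat\theta_{red}$, take the scores given by the third and fourth derivatives in each $\mu_c$. Project out the scores of the null model, using empirical second moments, and draw a centered Gaussian vector with the resulting covariance. Then $\hat q$ is the $(1-\alpha)$ quantile of the largest of its $C$ standardized $\chi^2(2)$ forms. In particular, $\hat q$ is bounded.

Integrals are assumed exact, and maxima are attained to within $1/n$. In Step 0, $a_n\to0$ and the pilot is bounded away from $0$ and $\infty$ in probability. In Steps 1 and 2, $a_n=O(1)$ and each pilot is the fitted variance of the parent component. Throughout, $N$ is fixed and $n\to\infty$.

## 3. Power Against Fixed Alternatives

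### 3.1 Consistency up to three times the null order

**Proposition 1.** *Suppose $C_0>C$, and either $C_0\le3C$ or $N<8C$. For every compact $\Gamma\subset\Theta_C$ there is $\kappa>0$ such that*
$$P(\hat\theta_{red}\in\Gamma,\ \widetilde T_C\le\kappa n)\to0 .$$

**Remark:** Barring a degenerate fit, the sequential search can stop at $C<C_0$ only if $C_0\ge3C+1$. The true weights need bear no relation to the grid $\mathcal T$. For $C<C_0\le3C$, the proposition also holds when the $\gamma_i$ are observed directly, which is the classical normal mixture problem (Section S.2).

For the homogeneity test, the condition on the fit is automatic.

**Proposition 2.** *Suppose $C_0>1$, and either $C_0\le3$ or $N\le7$. Then the test of order one rejects with probability tending to one.*

### 3.2 Sharpness of both thresholds

**Proposition 3.** *Let $N\ge8C$ and $\epsilon>0$. There is a mixture with positive variances and true order $C_0=3C+1$ under which $\hat\theta_{red}$ converges in probability to a point of $\Theta_C$ and*
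$$\limsup_{n\to\infty}P(\widetilde T_C>\hat q)\le\alpha+\epsilon .$$

**Remark:** For $C=1$, the mixture can be taken arbitrarily close, after rescaling, to the four-point Gauss–Hermite rule. That rule has masses $0.454$ at $\pm0.742$ and $0.046$ at $\pm2.334$. Four sharply separated groups can thus be declared homogeneous with probability nearly $1-\alpha$, however many centers are observed.

The thresholds do not depend on $\mathcal T$. One unequal proportion already gives Proposition 1, and no finite grid escapes Proposition 3.

## 4. Power Against Local Alternatives

Fix $G\in\Theta_C$ and put $p=KG$. Let $\phi_c^{(j)}$ be the $j$th derivative of $\phi_{\mu,t}$ in $\mu$ at the $c$th component of $G$. For $h\in\mathbb R^{N+1}$, define
$$d_{cj}(h)=\sum_yh(y)\,K\phi_c^{(j)}(y).$$
Consider $h\ne0$ with $d_{cj}(h)=0$ for all $c$ and all $j\le2$, so that $h$ is centered and orthogonal to the null scores. Let $J$ be the least $j$ for which some $d_{cj}(h)\ne0$, and define $\rho$ by the following table.

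| $J$ | 3 or 4 | 5 | 6 | 7 | $\ge8$ |
|---|---|---|---|---|---|
| $\rho$ | $1/2$ | $3/8$ | $1/4$ | $1/8$ | $0$ |

**Proposition 4.** *Let $N\ge8C$, and let the totals have law $p_n=p(1+\varepsilon_nh)$ with $0<\varepsilon_n\to0$.*

*(a) If $n^\rho\varepsilon_n\to0$, then $\limsup P(\widetilde T_C>\hat q)\le\alpha$.*

*(b) If $n^\rho\varepsilon_n\to\infty$, then $P(\widetilde T_C>\hat q)\to1$.*

*Every column of the table occurs, and $p_n$ is the law of the totals under a finite Gaussian mixture for all large $n$.*

**Remark:** Under the null hypothesis, the test is asymptotically a score test in the directions $j=3,4$. It nevertheless detects the directions $j=5,6,7$, at slower rates. A split of size $r$ gains order $\varepsilon_nr^J$ and costs order $r^8$ per center, and balancing the two gives the table.

## 5. Summary

At a nondegenerate fit, the test of order $C$ can be inconsistent exactly when $N\ge8C$ and the true order may reach $3C+1$. A failure to reject therefore bounds the order by $C$ or places it above $3C$, in the large-sample sense of Proposition 1. A goodness-of-fit test on the totals would guard against the second possibility.

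The alternatives in Proposition 3 satisfy exact orthogonality conditions and have small latent variance. They establish the thresholds but do not show that the transplant analysis was affected. Proposition 1 is not proved here for unequal center sizes or estimated regression coefficients. For $C\ge2$, it also leaves open fits that approach the boundary of $\Theta_C$.

# Supplementary Material

## S.1 Sign Changes and Zeros

For a signed measure $\nu$, let $\mathrm{sc}(\nu)$ be the least $m$ such that the line splits into $m+1$ intervals, single points allowed, on each of which $\nu$ has one sign. Functions and vectors are treated as measures. Zeros are real and counted with multiplicity.

Write $m_j(\nu)=\int x^j\,d\nu$ and $u_h=\sum_yh(y)k(y\mid\cdot)$. The symbol $\kappa$ denotes positive constants that may change from line to line.

**Lemma 1.** *Let $\nu\neq0$, and suppose the integrals below converge absolutely.*

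*(a) The function $z\mapsto\int e^{zx}d\nu$ on $\mathbb R$ has at most $\mathrm{sc}(\nu)$ zeros. In particular, $m_0(\nu)=\cdots=m_r(\nu)=0$ implies $\mathrm{sc}(\nu)>r$.*

*(b) For $t>0$, the function $\nu*\phi_{0,t}$ has at most $\mathrm{sc}(\nu)$ zeros.*

*(c) A linear combination of $L$ Gaussian laws, point masses included, has at most $2(L-1)$ sign changes.*

*(d) The vector $K\nu$ has at most $\mathrm{sc}(\nu)$ zero entries and at most $\mathrm{sc}(\nu)$ sign changes. For $h\ne0$, the function $u_h$ has at most $\mathrm{sc}(h)\le N$ zeros.*

*Proof.* Part (a) is Laguerre's rule of signs (Karlin, 1968). Multiplying by $e^{-zx_0}$ at a cut point $x_0$ and differentiating removes one sign change, and Rolle's theorem gives the induction.

Up to positive factors, the expressions in (b) and (d) are Laplace transforms of positive multiples of $\nu$ or $h$, so (a) applies. For (c), subtract the smallest variance from all components. One becomes a point mass, which adds at most two sign changes to the combination of the other $L-1$. Restore the variance by (b) and use induction. ∎

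**Lemma 2.** *Let $u\neq0$ and $D(\mu,t)=\int u\,d\phi_{\mu,t}$, absolutely convergent for $t\le\max_ct_c$. Suppose $\partial_\mu^jD(\mu_c,t_c)=0$ for $0\le j\le7$ at $C$ distinct points with $t_c>0$. Then $\mathrm{sc}(u)\ge8C$.*

*Proof.* Let $t_{(1)}<t_{(2)}<\cdots$ be the distinct values among the $t_c$. Put $s_0=\mathrm{sc}(u)$, which we may assume finite, and $s_i=\mathrm{sc}\{D(\cdot,t_{(i)})\}$. By Lemma 1(b) and the semigroup property, $D(\cdot,t_{(i)})$ has at most $s_{i-1}$ zeros.

A zero of multiplicity $m$ produces $m\bmod2$ sign changes, and $m-(m\bmod 2)\ge8$ when $m\ge8$. Hence $s_i\le s_{i-1}-8\,\#\{c:t_c=t_{(i)}\}$. Sum over $i$. ∎

For $G\in\Theta_C$, let $V=\mathrm{span}\{\phi_c^{(j)}:1\le c\le C,\ 0\le j\le7\}$.

**Lemma 3.** *The space $V$ has dimension $8C$, with coordinates $m_0,\ldots,m_{8C-1}$. If $N\ge8C$, then $h\mapsto(d_{cj}(h))_{c,\,j\le7}$ is onto $\mathbb R^{8C}$, and $K$ is injective on $V$.*

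*Proof.* A nonzero polynomial $u$ of degree below $8C$ has fewer than $8C$ sign changes. By Lemma 2, the map $u\mapsto(\int u\,d\phi_c^{(j)})_{c,\,j\le7}$ is injective on these polynomials, hence bijective. This proves the first claim. The same argument applies to $u_h$ with $h$ supported on $\{0,\ldots,8C-1\}$. ∎

## S.2 Proof of Proposition 1

Put $\|u\|_w=\int(1+|x|^{8C})\,d|u|$. Fix $\tau$, and write $\bar\tau=1-\tau$ and $\omega=\tau\bar\tau$. For $a,b\in\mathbb R^2$, define $M_j$ by
$$\tau e^{a_1z+b_1z^2/2}+\bar\tau e^{a_2z+b_2z^2/2}=\sum_jM_jz^j/j! .$$
Since $\partial_t\phi=\frac12\partial_\mu^2\phi$, Taylor's theorem gives, for $t>0$ and in the norm $\|\cdot\|_w$,
$$\tau\phi_{\mu+ra_1,\,t+r^2b_1}+\bar\tau\phi_{\mu+ra_2,\,t+r^2b_2}=\sum_{j=0}^7\frac{r^jM_j}{j!}\,\partial_\mu^j\phi_{\mu,t}+O(r^8).\tag{S.1}$$

**Lemma 4.** *Let $\tau\ne1/2$, $3\le J\le7$ and $I=\min(J,4)$. One can choose $a,b$ so that $M_1=\cdots=M_{I-1}=0$ and $M_J$ is nonzero with either prescribed sign.*

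*Proof.* Direct expansion gives three families.

1. For $a=(\bar\tau,-\tau)$ and $b=(-\omega,-\omega)$, we have $M_1=M_2=0$ and $M_3=\omega(\bar\tau-\tau)$.
2. For $a=0$ and $b=\pm(\bar\tau,-\tau)$, we have $M_1=M_2=M_3=0$, $M_4=3\omega$ and $M_6=\pm15\omega(\bar\tau-\tau)$.
3. For $a=(\bar\tau,-\tau)$ and $b=-\frac13(\bar\tau(1+\tau),\tau(1+\bar\tau))$, we have $M_1=M_2=M_3=0$ and
$$M_4=-\tfrac23\omega(1-\omega),\qquad M_5=-\tfrac23\omega(\bar\tau^4-\tau^4),$$
$$M_7=\omega\{\tfrac{16}9(\bar\tau^6-\tau^6)+\tfrac{28}3\omega(\bar\tau^4-\tau^4)\}.$$

The third family is the reparameterization of Kasahara and Shimotsu (2015) with $\lambda_\sigma=0$. Replacing $a$ by $-a$ reverses the sign of every odd $M_j$. ∎

Suppose $d_{cJ}(h)\neq0$ and $d_{cj}(h)=0$ for $j<J$, where $3\le J\le7$. Split component $c$ of $G$ as in Lemma 4, with $M_Jd_{cJ}(h)>0$. By (S.1), the resulting mixtures $\nu_r$ and the vectors $x_r=K(\nu_r-G)$ satisfy, for small $r>0$,
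$$x_r=O(r^I),\qquad \sum_yh(y)x_r(y)\ge\kappa r^J,\qquad 2I>J .\tag{S.2}$$

Now take any $G\in\Theta_C$. Put $p=KG$, $h=p_0/p-1$ and $L(\nu)=\sum_yp_0\log K\nu$. Since $C_0>C$, we have $h\ne0$. Lemma 1 gives
$$\mathrm{sc}(u_h)\le\mathrm{sc}(h)\le\min\{N,\ 2(C_0+C-1)\}.\tag{S.3}$$
Under either hypothesis the right side is below $8C$. By Lemma 2, some $d_{cj}(h)$ with $j\le7$ is nonzero. Let $J$ be the least such $j$.

Suppose $J\le2$. Since $\sum_c\pi_cd_{c0}(h)=0$, the point $G$ is not stationary for $L$. A nearby $C$-component mixture then improves on it, and that mixture is a split with identical daughters.

Suppose $J\ge3$. Then (S.2) gives $L(\nu_r)-L(G)=\sum_y hx_r+O(r^{2I})>0$ for small $r$.

In both cases there is a split $\nu$ with $L(\nu)>L(G)$, positive variances, and means interior to the intervals defined by $G$. The same $\nu$ is admissible and improving for all fits near $G$. By compactness, finitely many such $\nu$ serve all of $\Gamma$, with a gain of at least some $\kappa>0$.

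EM iterations do not decrease $l_{pen}$. Hence, on $\{\hat\theta_{red}\in\Gamma\}$ and for a suitable $(c,\tau)$ and $\nu$,
$$l_n\{\hat\theta_{full}(c,\tau)\}\ge l_{pen}(\nu)-1/n=nL(\nu)+o_p(n).$$
Also $l_n=nL+o_p(n)$ uniformly on $\Gamma$. Thus $\widetilde T_C\ge2\kappa n-o_p(n)$ on that event. ∎

*Directly observed effects.* Let $g_0$ have positive variances, and let $g$ be the density of $G$. Take $L(\nu)=\int g_0\log\nu$, $h=g_0/g-1$ and $d_{cj}=\int h\,d\phi_c^{(j)}$.

For $0<t\le\max_c t_c$, the ratio $\phi_{\mu,t}/g$ grows at most exponentially, so Lemma 2 applies to $u=h$. Moreover $\mathrm{sc}(h)\le2(C_0+C-1)$. Parameter derivatives of the log density are locally bounded by polynomials. This justifies both the expansion of $L(\nu_r)$ under the integral sign and the uniform law of large numbers on $\Gamma$. The rest of the proof is unchanged.

## S.3 Proof of Proposition 2

It suffices to show that $\hat\theta_{red}$ stays in a compact subset of $\Theta_1$ with probability tending to one. Note that $C_0>1$ forces $N\ge2$.

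As $(\mu,t)$ leaves every compact subset of $\Theta_1$, the limits of $K\phi_{\mu,t}$ are of two kinds. Some are laws supported on $\{0,N\}$, where $L=-\infty$. The others have the form $k(\cdot\mid\gamma_*)$. By uniform convergence of $l_n/n$ on the sets where it is bounded below, it remains to show that no law of the second kind maximizes $L$.

Suppose $p=k(\cdot\mid\gamma_*)$ does, and put $h=p_0/p-1\neq0$. Then $u_h(\gamma_*)=u_h'(\gamma_*)=0$ and $u_h''(\gamma_*)\le0$. Since $\mathrm{sc}(g_0-\phi_{\gamma_*,0})\le2$, the function $u_h$ has at most two zeros; this is the two-crossing argument of Shaked (1980). Hence $u_h''(\gamma_*)<0$ and $u_h\le0$ everywhere. But $\int u_h\,dg_0=\sum_y(p_0-p)^2/p>0$, a contradiction. ∎

## S.4 A Bound on the Rejection Probability

Fix $G\in\Theta_C$ and $N\ge8C$. Put $p=KG$ and $\langle x,x'\rangle=\sum_yxx'/p$, with norm $\|\cdot\|$. Let $V_0$ be the mass-zero part of $\mathrm{span}\{\phi_c^{(j)}:c\le C,\ j\le2\}$, and let $V_c=V_0+\mathrm{span}\{\phi_c^{(3)},\phi_c^{(4)}\}$.

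Let $G_{c,\tau}$ be $G$ with its $c$th component written as two identical daughters in the ratio $\tau:\bar\tau$. Let $U$ be a parameter neighborhood of these finitely many points, in which the ratio may vary. Define $\mathcal N^+(c,\tau)$ as in Step 1, with the larger intervals
$$D_c^+=[(2\mu_{c-1}+\mu_c)/3,\ (\mu_c+2\mu_{c+1})/3],\qquad\mu_0=-\infty,\quad\mu_{C+1}=\infty .$$
Let $\mathcal M$ be the union of $U$, the sets $\mathcal N^+(c,\tau)$, and all $C$-component mixtures.

**Lemma 5.** *(a) If $C$-component mixtures converge weakly to $G$, their parameters converge to those of $G$. If members of $\mathcal N^+(c,\tau)$ do so, their parameters converge to $G_{c,\tau}$.*

*(b) If $\nu_k$ has at most $C+1$ components and $K\nu_k\to p$, then $\nu_k\to G$ weakly.*

*(c) For $\nu$ near $G_{c,\tau}$,*
$$\nu-G=v+w_5+w_6+w_7+R .$$
*Here $v\in V_c$, and $d=\|v\|_w$ tends to zero as $\nu\to G_{c,\tau}$. Each $w_j$ is a multiple of $\phi_c^{(j)}$ of norm $O(d^{j/4})$, and $\|R\|_w=O(d^2)$. For $C$-component mixtures, $v\in V_0$ and $w_j=0$.*

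*Proof.* (a) Along a subsequence, each component either loses its weight or converges to a component of $G$, by linear independence of Gaussian laws. Every component of $G$ must be reached, which settles the case of $C$ components.

In $\mathcal N^+(c,\tau)$, a component restricted to $D_{c'}^+$ can reach only component $c'$. The fixed ratio keeps the weights of both daughters away from zero.

(b) A vague subsequential limit $\nu$ is a combination of at most $C+1$ Gaussian laws, so $\mathrm{sc}(\nu-G)\le4C$. For $0<y<N$, the function $k(y\mid\cdot)$ vanishes at infinity. Thus $K(\nu-G)$ has at least $N-1>4C$ zero entries, and Lemma 1(d) gives $\nu=G$.

(c) Merge the daughters into one Gaussian with their joint mean and variance. This gives a $C$-component mixture $G'$, at parameter distance $e$ from $G$. Describe the daughters relative to the merged component as in (S.1), with $\max_i(|a_i|,|b_i|^{1/2})=1$ and $r\ge0$. Then $M_1=M_2=0$ if $r>0$, and there is nothing further to expand if $r=0$.

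The numbers $M_3$ and $M_4$ cannot both vanish. Otherwise a nonzero combination of three Gaussian laws would have five vanishing moments, contrary to Lemma 1(a,c). By compactness, $d'=e+r^3|M_3|+r^4|M_4|\ge\kappa r^4$.

Linearize $G'-G$, and replace the merged weight and parameters in (S.1) by those of $G$. These steps and the remainder in (S.1) cost $O(d'^2)$. The terms of order $j\le4$ form $v$, and $\|v\|_w\asymp d'$ by Lemma 3. The terms of order $j=5,6,7$ are $O(r^j)=O(d'^{j/4})$. ∎

**Lemma 6.** *Let $0<\eta\le\frac18\min_yp(y)$. Let the totals have law $p_n\to p_\infty$, where $p_\infty-p$ is orthogonal to every $KV_c$. Suppose that, for large $n$, $|p_n/p-1|\le\eta$ and*
$$|\langle p_n-p,x\rangle|\le\eta(\|x\|^2+1/n)\quad\text{for all }x=K(\nu-G),\ \nu\in\mathcal M .\tag{S.4}$$
*Then $\hat\theta_{red}\to G$ in probability, and $\limsup P(\widetilde T_C>\hat q)\le\alpha+65C\sqrt\eta$.*

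*Proof.* Let $\hat p$ be the empirical law and $Z_n=\sqrt n(\hat p-p_n)=O_p(1)$. Write $p_{\min}=\min_yp(y)$. For $-1<s\le1/p_{\min}-1$, we have $s-\log(1+s)\ge p_{\min}s^2/2$. On the event $\hat p\ge p/2$, (S.4) therefore gives, uniformly on $\mathcal M$,
$$l_n(\nu)-l_n(G)\le\|Z_n\|\sqrt n\,\|x\|+\eta-np_{\min}\|x\|^2/8 .\tag{S.5}$$

*Localization.* Comparison with $G$ shows that $l_n(\hat\theta_{red})\ge l_n(G)-o_p(1)$. Hence $x=O_p(n^{-1/2})$ for this estimator, and $\hat\theta_{red}\to G$ by Lemma 5.

With probability tending to one, $G_{c,\tau}\in\mathcal N(c,\tau)\subset\mathcal N^+(c,\tau)$. The same argument then shows that the Step 1 estimator tends to $G_{c,\tau}$.

The EM map is continuous in the parameter, in $\hat p$ and in $a_n/n$. Its limit fixes $G_{c,\tau}$, because $p_\infty-p\perp KV_0$. So $\hat\theta_{full}(c,\tau)\to G_{c,\tau}$ as well. EM does not decrease $l_{pen}$, so (S.5) again gives $x=O_p(n^{-1/2})$. By Lemmas 3 and 5(c), $\sqrt n\,x=f+o_p(1)$ with $f\in KV_c$.

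*Quadratic approximation.* Equip $\mathcal W=\sum_cKV_c$, of dimension $5C-1$, with the inner product $\langle x,x'\rangle_*=\sum_yp_\infty xx'/p^2$. Define $\xi_n\in\mathcal W$ by $\langle\xi_n,f\rangle_*=\langle Z_n,f\rangle$ for all $f\in\mathcal W$. Since $\langle p_\infty,f\rangle=0$ on $\mathcal W$, the central limit theorem shows that $\xi_n$ tends in law to a standard Gaussian vector $\xi$.

Whenever $\nu\in\mathcal M$ and $\sqrt n\,x=f+o_p(1)$ with $f\in\mathcal W$ and $f=O_p(1)$,
$$2\{l_n(\nu)-l_n(G)\}=2\langle\xi_n,f\rangle_*-\|f\|_*^2+E+o_p(1),\qquad|E|\le2\eta+4\eta\|f\|_*^2 .$$
Let $\Pi_c$ be the orthogonal projection onto $KV_c$ in this inner product. For the full model, the right side is at most $\|\Pi_c\xi_n\|_*^2/(1-4\eta)+2\eta+o_p(1)$. For the reduced model, the choice $f=\Pi_0\xi_n$ is available and gives the lower bound $(1-4\eta)\|\Pi_0\xi_n\|_*^2-2\eta-o_p(1)$. Thus
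$$\widetilde T_C\le\max_c\|(\Pi_c-\Pi_0)\xi_n\|_*^2+12\eta\|\xi_n\|_*^2+4\eta+o_p(1).$$

*Critical value.* The empirical second moments of the scores converge to their $\langle\cdot,\cdot\rangle_*$ products. Hence $\hat q$ tends to the $(1-\alpha)$ quantile $q$ of $W=\max_c\|(\Pi_c-\Pi_0)\xi\|_*^2$.

As a maximum of $C$ variables with law $\chi^2(2)$, $W$ has density at most $C/2$. So $P(W>q-\sqrt\eta)\le\alpha+C\sqrt\eta/2$. Markov's inequality gives $P(12\eta\|\xi\|_*^2+4\eta\ge\sqrt\eta)\le(60C+4)\sqrt\eta$. Adding the two bounds completes the proof. ∎

## S.5 Proof of Proposition 3

**Lemma 7.** *There are $G\in\Theta_C$ and a mixture $g$ of $3C+1$ distinct components, with positive weights and variances, such that $m_j(g)=m_j(G)$ for $j<8C$. Moreover, the derivative of $(m_0,\ldots,m_{8C-1})$ in the unnormalized weights, means and variances of $g$ has rank $8C$.*

*Proof.* Let $m=2C+2$. The $m$-point Gauss–Hermite rule $\nu_0$ matches the moments of $\phi_{0,1}$ below order $2m$, and $m_{2m}(\nu_0-\phi_{0,1})=-m!$. For symmetric $m$-point measures $\nu$ near $\nu_0$, put $\Lambda_k=m_{2k}(\nu-\phi_{0,1})$. By Hermite interpolation in $x^2$, the numbers $\Lambda_0,\ldots,\Lambda_{m-1}$ are local coordinates for $\nu$.

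For large $T$, define $\beta_1,\ldots,\beta_{2C-2}$ by the Vandermonde system
$$(2k-1)!!\sum_i\beta_i\,i^k=-T^{m-k}\Lambda_k,\qquad m\le k\le m+2C-3 .$$
The symmetric measure
$$\sigma=\nu-\phi_{0,1}+T^{-m}\sum_i\beta_i\phi_{0,iT}$$
then has vanishing moments of orders $2m,\ldots,8C-1$. For $k<m$, its moment of order $2k$ is $\Lambda_k+O(1/T)$ and is smooth in $(\nu,1/T)$. The implicit function theorem gives $\nu=\nu_T\to\nu_0$ for which these moments also vanish.

In the limit $T\to\infty$, Lagrange interpolation shows that $\beta_ii^m$ is a fixed positive multiple of $(-1)^{i-1}\binom{2C-2}{i}$. So for large $T$, $\sigma=g-G$ with $2C+2+(C-1)=3C+1$ positive terms in $g$ and $C$ positive terms in $G$.

To check the rank, regard the moments as polynomials in all parameters, including variances at zero. Suppose that, along a sequence $T\to\infty$, a nonzero polynomial $P$ of degree below $8C$ annihilates every column of the derivative. Then $P$ has a triple zero at each of the $m$ atoms. Thus $P=Q^3P_1$, where $Q$ is the node polynomial and $\deg P_1\le2C-7$. This is impossible for $C\le3$.

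For $C\ge4$, the other weights and means of $g$ give $\int P\,d\phi_{0,iT}=\int xP\,d\phi_{0,iT}=0$ for $C-1$ values of $i$. Substitute $x=\sqrt T\,s$, normalize, and pass to a subsequential limit. This yields $P_2\ne0$ of degree at most $2C-7$ with
$$\int s^{3m}P_2\,d\phi_{0,i}=\int s^{3m+1}P_2\,d\phi_{0,i}=0$$
for the same values of $i$. Each integral is a power of $i$ times a polynomial in $i$ of degree at most $C-4$. Both polynomials therefore vanish identically, which forces $P_2=0$, a contradiction.

Finally, convolve $g$ and $G$ with $\phi_{0,t}$ for any $t>0$, and divide by their common mass. This acts invertibly on moments and preserves the rank. Full rank allows us to perturb the means of $G$ to distinct values and solve again for $g$. ∎

For $C=1$ there are no $\beta_i$, and $g$ is the four-point rule convolved with $\phi_{0,t}$.

Now write the center effect as $\gamma=\delta x$, and put $K_\delta u=\int k(\cdot\mid\delta x)\,u(dx)$. The test is equivariant under this rescaling. We may therefore use Section S.4 with $K_\delta$, $p=K_\delta G$, and sets $U$ and $\mathcal M$ that do not depend on $\delta$. As $\delta\to0$, $p$ tends to the positive vector $k(\cdot\mid0)$. All constants below are independent of small $\delta$.

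**Step 1: expansion of $K_\delta$.** The span of the functions $k(y\mid\cdot)$ contains
$$\psi_j(\gamma)=(e^\gamma-1)^j(1+e^\gamma)^{N-j}/B(\gamma),\qquad0\le j\le N .$$
These satisfy $|\psi_j|\asymp\min(|\gamma|,1)^j$ and vanish to exact order $j$ at zero. So the derivative vectors $k^{(j)}(\cdot\mid0)$, $j\le N$, are linearly independent.

By Lemma 3, $V$ has a basis $e_0,\ldots,e_{8C-1}$ with $m_i(e_j)=j!\,1\{i=j\}$ for $i<8C$. Put $u_V=\sum_{j<8C}m_j(u)e_j/j!$ and $z_j=\delta^{-j}K_\delta e_j$. All derivatives of $k$ are bounded, so Taylor's theorem gives $z_j\to k^{(j)}(\cdot\mid0)$ and
$$K_\delta u=\sum_{j<8C}\frac{\delta^jm_j(u)}{j!}z_j+K_\delta(u-u_V),\qquad\|K_\delta(u-u_V)\|=O(\delta^{8C}\|u\|_w).\tag{S.6}$$
In particular, $\|K_\delta u\|\ge\kappa\delta^{8C-1}\|u\|_w$ for $u\in V$.

**Step 2: the alternative.** Choose $8C$ parameters $\zeta$ of $g$ for which $F(\zeta)=(m_j(g_\zeta-G))_{j<8C}$ is a local diffeomorphism. Project $K_\delta(g_\zeta-G)$ orthogonally onto $K_\delta V$. Let the $j$th entry of $F_\delta(\zeta)$ be $j!\,\delta^{-j}$ times the coefficient of $z_j$ in this projection.

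By (S.6), $F_\delta=F+O(\delta)$ uniformly. Brouwer's theorem, applied to $s\mapsto s-F_\delta(F^{-1}s)$ on a ball of radius $O(\delta)$, gives a zero of $F_\delta$. The corresponding $g_\delta$ tends to $g$. The vector $\Delta=K_\delta(g_\delta-G)$ satisfies
$$\Delta\perp K_\delta V,\qquad\|\Delta\|=O(\delta^{8C}),$$
where the second relation follows from the first and (S.6). Since $p\in K_\delta V$, the entries of $\Delta$ sum to zero, so $g_\delta$ has mass one. Take $p_0=p+\Delta$.

We have $\mathrm{sc}(g_\delta-G)\le8C\le N$, so $\Delta\ne0$ by Lemma 1(d). For $h=\Delta/p$, all $d_{cj}(h)$ with $j\le7$ vanish. Lemma 2 and (S.3) then give $C_0\ge3C+1$. Hence $C_0=3C+1$.

**Step 3: competitors in $U$.** Choose $U$ so small that, in Lemma 5(c), the element $v+\sum_jw_j+R_V$ of $V$ has norm at least $d/2$. For $x=K_\delta(\nu-G)$, (S.6) gives $\|x\|\ge\kappa\delta^{8C-1}d$. It also gives
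$$|\langle\Delta,x\rangle|=|\langle\Delta,K_\delta(R-R_V)\rangle|=O(\delta^{16C}d^2)=O(\delta^2)\|x\|^2 .$$

**Step 4: the other competitors.** For small $\delta$, every $\nu\in\mathcal M\setminus U$ has $\|x\|\ge\delta^{4C+2}$. To see this, suppose the bound fails along a sequence $\nu_\delta$ with $\delta\to0$. Then
$$\delta^{-j}\int\psi_j(\delta s)\,(\nu_\delta-G)(ds)=O(\delta^{4C+2-j}),\qquad j\le4C+2 .$$
The case $j=4C+2$ shows that $\int\min(|s|,1/\delta)^{4C+2}\,\nu_\delta(ds)$ is bounded. This gives tightness, and uniform integrability for the smaller $j$.

Any weak limit therefore has at most $C+1$ components and shares the moments of $G$ through order $4C+1$. By Lemma 1(a,c), it equals $G$. Lemma 5(a) then puts $\nu_\delta$ in $U$ eventually, a contradiction.

Outside $U$ we thus have
$$|\langle\Delta,x\rangle|\le\|\Delta\|\,\|x\|=O(\delta^{4C-2})\|x\|^2=O(\delta^2)\|x\|^2 .$$
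So Lemma 6 applies with $p_n=p_0$ and $\eta=O(\delta^2)$. The limiting rejection probability is at most $\alpha+O(\delta)$, and we fix $\delta$ small enough. ∎

## S.6 Proof of Proposition 4

Let $J_*=\min\{\max(J,4),8\}$, so that $\rho=1-J_*/8$. By Lemma 3, we may choose $U$ so that $d\asymp\|x\|$ on $U$. By Lemma 5(a,b), $\|x\|$ is bounded below on $\mathcal M\setminus U$.

(a) Lemma 5(c) and the definition of $J$ give $|\sum_yhx|=O(\|x\|^{J_*/4})$ on $U$, and hence on all of $\mathcal M$. Since $J_*/4\le2$,
$$n|\langle p_n-p,x\rangle|=O(n^\rho\varepsilon_n)(\sqrt n\,\|x\|)^{J_*/4}=o(1)(1+n\|x\|^2).$$
Lemma 6 applies with $p_\infty=p$ and every sufficiently small $\eta>0$.

(b) Here $J\le7$. For $C$-component mixtures, Lemma 5(c) gives $\sum_yhx=O(\|x\|^2)$. So (S.5) holds on that class, $\hat\theta_{red}\to G$, and $l_n(\hat\theta_{red})\le l_n(G)+O_p(1)$.

Take $\nu_r$ from (S.2) with $r^{2I-J}=\lambda\varepsilon_n$, for a small constant $\lambda>0$. With probability tending to one it lies in $\mathcal N(c,\tau)$, and its penalty is $O_p(1)$. Moreover,
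$$l_n(\nu_r)-l_n(G)\ge\kappa n\varepsilon_nr^J-O(nr^{2I})-O_p(\sqrt n\,r^I)\ge nr^{2I}-O_p(\sqrt n\,r^I)$$
once $\lambda$ is small enough. Since $nr^{2I}\asymp n\varepsilon_n^{1/\rho}\to\infty$, we have $\widetilde T_C\to\infty$ in probability.

By Lemma 3, the numbers $d_{cj}(h)$, $j\le7$, can be prescribed freely. They can also all vanish for some $h\neq0$, because $N+1>8C$. So every column of the table occurs.

Finally, the laws of the totals under finite mixtures form a convex set containing $p$. If $p$ were on its boundary within the simplex, there would be $h'\ne0$ with $u_{h'}\ge0$ and $\int u_{h'}\,dG=0$. As $G$ has a positive density, this forces $u_{h'}\equiv0$, contrary to Lemma 1(d). Thus $p$ is an interior point, and $p_n$ lies in the set for large $n$. ∎
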